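# Pricing Problems under the Multi-Stage Nested Logit Model with Nest-Compatible Quality Consistency Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study revenue maximization under the nested logit model when a quality ordering restricts the prices. All $n$ products share a set of $q$ possible prices, preference weights are positive and nonincreasing in price, dissimilarity parameters lie in $[0,1]$, and customers can leave only in the first stage. Davis, Topaloglu and Williamson solved this problem for two stages and for price ladders inside or between nests. We solve it for any number of stages and any ordering in which each product outside a nest compares in the same way with all products in that nest. With unit-cost arithmetic and powers, our algorithm is exact and polynomial in $n$, $q$ and the number of stages. It rests on a proof that the optimal value of a nest is supermodular in the floor and the ceiling placed on its prices. For two stages, with a ladder between $m$ nests and no constraints inside them, we find optimal prices in $\tilde O(nq\min\{m,q\})$ operations, whereas the earlier method solves a linear program with $O(nq^4)$ constraints. We give tight bounds on the number of candidate price vectors. Finally, if a ladder may cut across nests, then the problem is strongly NP-hard, even with two stages and at most two products per nest.

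---

A product line often has several layers. A hotel may group its rooms first by tier, then by size and then by view. The multi-stage nested logit model describes a customer who narrows down her choice one layer at a time. Each layer can also carry its own price rules. Every suite should cost at least as much as every standard room, and within a tier, a large room should cost at least as much as a small one. Other pairs, such as a garden view and a city view, have no natural order.

Davis et al. (2017) give exact polynomial algorithms for such rules when the choice process has two stages and prices come from a finite set. They treat *price ladders inside nests*, which order the products of each nest, and *price ladders between nests*, which order the nests, as well as their combination. They close with three questions: whether other quality consistency constraints can be handled, whether more than two stages can be handled, and whether their bounds on the number of candidate price vectors can be tightened. This paper addresses all three.

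We represent the choice process by a tree whose leaves are the products. At every node, we allow an arbitrary ordering of the children. If one child precedes another, then no price below the first may exceed a price below the second. We call these constraints *nest-compatible*.

**Main Results and Contributions.** Throughout, $n$ is the total number of products, and all products use the same $q$ possible prices. Preference weights are positive and nonincreasing in price, dissimilarity parameters lie in $[0,1]$, and the no purchase option is available only at the root. An arithmetic operation, a comparison or an evaluation of $x^\gamma$ counts as one operation. The notation $\tilde O$ hides powers of $\log(2nq)$.

Our main result, Theorem 10, is that the pricing problem with $d$ stages and arbitrary nest-compatible constraints can be solved exactly with $O(dnq^3)$ minimum cut computations on networks of polynomial size. The number of stages is part of the input. To our knowledge, the result is new even for three stages with ladders between the nests at each stage, and for two stages with a general partial order between the nests.

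The proof has to overcome two difficulties. A partial order between nests rules out a dynamic program that visits the nests in sequence. Also, the number of candidate price vectors could multiply at each stage. One structural result, Theorem 8, removes both. If the prices in a nest are confined to an interval, then the optimal value of the nest is supermodular in the two endpoints, and its greatest optimal price vector is monotone in all parameters. The main work is to show that these properties survive the exponent that the model applies at each node.

The same structure speeds up the two-stage problem with a ladder between $m$ nests and no constraints inside nests. For this problem, Davis et al. (2017) generate up to $n_iq^3$ candidates for a nest with $n_i$ products and solve a linear program with $O(nq^4)$ constraints. Theorem 13 finds an optimal solution in $\tilde O(nq\min\{m,q\})$ operations and a $(1-\epsilon)$-approximate solution in $\tilde O(nq\log(2/\epsilon))$ operations. For comparison, the input contains $nq$ preference weights.

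The question about the number of candidates has two answers, given by Theorem 8 and Proposition 14. If the candidates of a nest must be built from the data of that nest alone, then the order $n_iq^3$ cannot be improved under a ladder between nests. If they may depend on the other nests, then $n_i(q-1)+1$ candidates cover all values of the no purchase weight, and this number is tight.

Lastly, nest compatibility cannot simply be dropped. Theorem 15 shows that a single ladder through all products makes the problem strongly NP-hard when it interleaves the nests, even with two stages and nests of size at most two.

**Related Literature.** The closest work is Davis et al. (2017). From it we take the plan of building candidate collections, the device of fixing the smallest and largest price in a nest, and the idea of counting candidates through monotonicity. Their monotonicity lemmas concern an objective that is separable by product within one nest. The fixed point representation is due to Davis et al. (2014). The shifted multiplier in our Lemma 3 appears in Gallego and Topaloglu (2014) and, for trees, in Li et al. (2015).

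Li et al. (2015) and Huh and Li (2015) study multi-stage pricing with continuous prices and no ordering constraints. Rayfield et al. (2015) give approximation methods for two stages with product-specific price bounds. Under the multinomial logit model, price ladders can be handled through total unimodularity; see Davis et al. (2013) and Sumida et al. (2021). Pham and Mai (2026) develop a branch-and-bound method for continuous prices in two stages. It accommodates orderings between products with equal price sensitivities, and its complexity bound is exponential in the number of nests. Zhu et al. (2026) show that discrete pricing is NP-hard under a different model, the finite mixture of logits.

We use several standard tools: the lattice theory of Topkis (1978), the reduction of supermodular problems with ordered labels to minimum cuts (Ishikawa 2003, Schlesinger and Flach 2006), the breakpoint search of Eisner and Severance (1976), divide and conquer for monotone matrices (see Aggarwal et al. 1987), and the parametric search of Megiddo (1983).

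**Organization.** Section 1 treats nest-compatible constraints with any number of stages. Section 2 gives the faster algorithms for two stages. Section 3 contains the lower bounds and the hardness result. Section 4 concludes.

## 1 Nest-Compatible Constraints in Multiple Stages

This section formulates the problem, establishes its lattice structure and turns that structure into an algorithm.

### 1.1 Problem Formulation

The choice process is a tree with root $r$. Its leaves are the products, and its internal nodes other than $r$ are the nests. Node $k$ has children $C(k)$. The products at or below $k$ form the set $N_k$, and we write $n_k=|N_k|$ and $n=n_r$. The number of stages $d$ is the depth of the tree. Thus, the sum of $n_k$ over the internal nodes is at most $dn$.

Prices come from $\Theta=\{\theta^1,\ldots,\theta^q\}$, where $0<\theta^1<\cdots<\theta^q$. Product $j$ has a preference weight $v_j(p_j)>0$ that is nonincreasing in its price $p_j$. For a product, set $V_j(p)=v_j(p_j)$ and $R_j(p)=p_j$. For an internal node $k$, set

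$$S_k(p)=\sum_{c\in C(k)}V_c(p),\qquad R_k(p)=\frac{\sum_{c\in C(k)}V_c(p)R_c(p)}{S_k(p)},\qquad V_k(p)=S_k(p)^{\gamma_k},$$

where $\gamma_k\in[0,1]$ and $\gamma_r=1$. These quantities depend only on the prices in $N_k$. Both $S_k$ and $V_k$ are positive and nonincreasing in $p$, and $R_k(p)$ is a convex combination of the prices in $N_k$.

A customer in nest $k$ moves to child $c$ with probability $V_c(p)/S_k(p)$. At the root, she may also take the no purchase option, which has weight $v_0>0$. The expected revenue is therefore

$$\Pi(p)=\frac{S_r(p)R_r(p)}{v_0+S_r(p)}.$$

Each internal node $k$ has an arbitrary set $E_k$ of ordered pairs of distinct children, and we require

$$\max_{j\in N_c}p_j\le\min_{j\in N_{c'}}p_j\qquad\forall\,(c,c')\in E_k.\tag{1}$$

Let $\mathcal F_k\subseteq\Theta^{N_k}$ contain the vectors that satisfy (1) at $k$ and at all nodes below it. This set contains the constant vectors and is closed under the componentwise maximum $\vee$ and minimum $\wedge$. Our problem is

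$$z^*=\max_{p\in\mathcal F_r}\Pi(p).\tag{2}$$

Constraints (1) express every partial order on the products in which each product outside a nest is below all of the nest, above all of it, or incomparable with all of it. Indeed, suppose that $j\in N_c$ precedes $j'\in N_{c'}$ for siblings $c$ and $c'$. Applying the condition to $c$ and then to $c'$ shows that all of $N_c$ precedes all of $N_{c'}$. With $d=2$, we recover ladders inside nests, ladders between nests and their combination.

### 1.2 Connection to a Fixed Point Representation

A *window* is a pair $\beta=(\ell,w)\in\Theta^2$ with $\ell\le w$. We call $\ell$ its floor and $w$ its ceiling. The windows form a lattice $\mathcal B$ under the componentwise order. Let $\beta_0=(\theta^1,\theta^q)$, and let $\mathcal F_k(\beta)$ contain the vectors of $\mathcal F_k$ whose prices all lie in $[\ell,w]$.

For $u\ge0$, define

$$H_k(p,u)=V_k(p)(R_k(p)-u),\qquad G_k(\beta,u)=\max_{p\in\mathcal F_k(\beta)}H_k(p,u).$$

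At an internal node, we also use the version without the exponent,

$$h_k(p,u)=S_k(p)(R_k(p)-u)=\sum_{c\in C(k)}H_c(p,u),\qquad g_k(\beta,u)=\max_{p\in\mathcal F_k(\beta)}h_k(p,u).$$

We say that $p$ is optimal for $G_k(\beta,u)$ or $g_k(\beta,u)$ if it attains the corresponding maximum. Both values are convex and piecewise linear in $u$. The first lemma is the usual fixed point representation.

**Lemma 1** *For $z\ge0$, the numbers $g_r(\beta_0,z)-v_0z$ and $z^*-z$ have the same sign. If $z\le z^*$, then every $p$ that is optimal for $g_r(\beta_0,z)$ has $\Pi(p)\ge z$. The optimal solutions to (2) are exactly the vectors that are optimal for $g_r(\beta_0,z^*)$.*

*Proof.* All three claims follow from the identity $h_r(p,z)-v_0z=(v_0+S_r(p))(\Pi(p)-z)$. $\square$

### 1.3 Characterizing Candidate Price Vectors

We first show that it never hurts to lift all low prices to a common level that is at most $u$. We write $p\vee\theta$ for the vector with components $\max\{p_j,\theta\}$.

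**Lemma 2** *If $p\in\mathcal F_k$, $\theta\in\Theta$ and $u\ge\theta$, then $H_k(p\vee\theta,u)\ge H_k(p,u)$. If $k$ is internal, then also $h_k(p\vee\theta,u)\ge h_k(p,u)$.*

*Proof.* We use induction from the leaves. For a product with $p_j<\theta$, we have $0\le(u-\theta)v_j(\theta)\le(u-p_j)v_j(p_j)$, which is the claim. For an internal node, summing over the children gives the claim for $h_k$ and all $u\ge\theta$.

Let $(S,R)$ and $(S',R')$ be the values of $(S_k,R_k)$ at $p$ and $p\vee\theta$, and let $\gamma=\gamma_k$. Then $S'\le S$. We also have $R'\ge R$. If $R\le\theta$, this holds because $R'\ge\theta$. Otherwise, the claim for $h_k$ at the value $R$ gives $S'(R'-R)\ge0$.

If $R\le u$, then $(S')^\gamma(R'-u)\ge(S')^\gamma(R-u)\ge S^\gamma(R-u)$. If $R>u$, then

$$(S')^\gamma(R'-u)=[S'(R'-u)]^\gamma(R'-u)^{1-\gamma}\ge[S(R-u)]^\gamma(R-u)^{1-\gamma}=S^\gamma(R-u).\qquad\square$$

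Lemma 2 has three consequences, each valid for both $G_k$ and $g_k$.

- **(F1)** If $p$ is optimal at $(\ell,w,u)$ and $\theta\in\Theta$ satisfies $\theta\le\min\{u,w\}$, then $p\vee\theta$ is also optimal.
- **(F2)** If $\ell\le\ell'\le\min\{u,w\}$, then the values at $(\ell,w,u)$ and $(\ell',w,u)$ are equal.
- **(F3)** If $u\ge w$, then the constant vector $w$ is optimal.

The next lemma expresses $G_k$ through $g_k$.

**Lemma 3** *Let $k$ be a nest with $\gamma=\gamma_k\in(0,1)$. Set $\alpha=(1-\gamma)/\gamma$ and $\kappa=\gamma(1-\gamma)^\alpha$. For $\beta=(\ell,w)$ and $0\le z<w$, we have $G_k(\beta,z)>0$ and*

$$\kappa\,G_k(\beta,z)^{1/\gamma}=\max_{u\ge z}\,(u-z)^\alpha g_k(\beta,u).\tag{3}$$

*The set $U(\beta,z)$ of maximizers is finite and nonempty. Its elements satisfy $z<u\le w$ and $u\ge\gamma z+(1-\gamma)\ell$. A vector is optimal for $G_k(\beta,z)$ if and only if it is optimal for $g_k(\beta,u)$ for some $u\in U(\beta,z)$.*

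*Proof.* The constant vector $w$ shows that $G_k(\beta,z)>0$. Consider maximizing $(u-z)^\alpha S_k(p)(R_k(p)-u)$ jointly over $p\in\mathcal F_k(\beta)$ and $u\ge z$. If $R_k(p)\le z$, then this expression is nonpositive. If $R_k(p)>z$, then differentiation shows that its unique maximizer in $u$ is $\gamma z+(1-\gamma)R_k(p)$, with value

$$\kappa\,S_k(p)(R_k(p)-z)^{1/\gamma}=\kappa\,H_k(p,z)^{1/\gamma}.$$

Hence the joint maximizers are exactly the pairs in which $p$ is optimal for $G_k(\beta,z)$ and $u=\gamma z+(1-\gamma)R_k(p)$. Maximizing first over $p$ gives (3) and the last claim. The bounds on $u$ follow from $R_k(p)>z$ and $\ell\le R_k(p)\le w$. $\square$

### 1.4 Counting Candidate Price Vectors

A function $\phi$ on a lattice is supermodular if $\phi(x\vee y)+\phi(x\wedge y)\ge\phi(x)+\phi(y)$. We use the following facts from Topkis (1978), whose short proofs we include.

**Lemma 4** *(a) Let $\phi(x,y)$ be supermodular on a sublattice of $\mathbb R^a\times\mathbb R^b$. Suppose that, for each $y$ in the projection of this sublattice, the maximizers over $x$ form a finite nonempty set. Then the maximum value is supermodular in $y$, a greatest maximizer exists, and it is nondecreasing in $y$.*

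*(b) Let $\mathcal B'$ be a sublattice of $\mathcal B$, let $\lambda$ be nondecreasing, and let $\mathcal L=\{(\ell,w,u):(\ell,w)\in\mathcal B',\ u\ge\lambda(\ell)\}$. Suppose that $\phi:\mathcal L\to\mathbb R$ is supermodular in the window for each $u$. Suppose also that, whenever $\beta\le\beta'=(\ell',w')$, the difference $\phi(\beta',u)-\phi(\beta,u)$ is nondecreasing over $u\ge\lambda(\ell')$. Then $\phi$ is supermodular on the sublattice $\mathcal L$.*

*Proof.* (a) If $x$ and $x'$ are maximizers at $y$ and $y'$, then $\phi(x\vee x',y\vee y')+\phi(x\wedge x',y\wedge y')\ge\phi(x,y)+\phi(x',y')$. This gives the first claim. If $y\le y'$, then $\phi(x\wedge x',y)\le\phi(x,y)$, so $x\vee x'$ is a maximizer at $y'$. This gives the other two.

(b) For $(\beta,u),(\beta',u')\in\mathcal L$ with $u\ge u'$, the two hypotheses give, in turn,

$$\phi(\beta\vee\beta',u)-\phi(\beta,u)\ge\phi(\beta',u)-\phi(\beta\wedge\beta',u)\ge\phi(\beta',u')-\phi(\beta\wedge\beta',u').\qquad\square$$

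We call $G_k$ or $g_k$ *regular* if it has the following two properties.

- **(A)** For each $u\ge0$, it is supermodular in the window.
- **(B)** A greatest optimal price vector exists at each $(\ell,w,u)$, and it is nondecreasing in $(\ell,w,u)$.

We denote the greatest optimal vector by $\hat P_k(\beta,u)$ for $G_k$ and by $\hat p_k(\beta,u)$ for $g_k$. Away from finitely many breakpoints, the derivative of $G_k(\beta,u)$ in $u$ is $-V_k(\hat P_k(\beta,u))$, which is nondecreasing in $\beta$ by (B). The same holds for $g_k$, with $S_k$ in place of $V_k$. So a regular function has a third property.

- **(C)** If $\beta\le\beta'$, then its value at $(\beta',u)$ minus its value at $(\beta,u)$ is nondecreasing in $u$.

By Lemma 4(b) with $\lambda=0$, a regular function is jointly supermodular in $(\ell,w,u)$. We now show that regularity passes up the tree, beginning with the sum over the children.

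**Lemma 5** *If $G_c$ is regular for every $c\in C(k)$, then $g_k$ is regular.*

*Proof.* Assign a window $\beta_c=(\ell_c,w_c)$ to each child. We have

$$g_k(\ell,w,u)=\max\Big\{\sum_{c\in C(k)}G_c(\beta_c,u)\;:\;\ell\le\ell_c\le w_c\le w\ \ \forall c,\quad w_c\le\ell_{c'}\ \ \forall(c,c')\in E_k\Big\}.\tag{4}$$

Indeed, vectors chosen from $\mathcal F_c(\beta_c)$ for feasible windows combine into a vector of $\mathcal F_k(\ell,w)$. Conversely, a vector of $\mathcal F_k(\ell,w)$ defines feasible windows through its smallest and largest price in each $N_c$.

Each constraint in (4) says that one variable is at most another. The constraints thus define a sublattice in the child windows and $(\ell,w,u)$ together, and the objective is supermodular on it. Lemma 4(a) gives (A). It also gives greatest optimal windows $(\hat\beta_c)$ that are nondecreasing in $(\ell,w,u)$.

The vector formed from the pieces $\hat P_c(\hat\beta_c,u)$ is optimal and nondecreasing in $(\ell,w,u)$. To see that it is the greatest optimal vector, take any optimal $p$ and the windows $(\beta_c)$ that it defines. These windows are optimal in (4), and the restriction of $p$ to $N_c$ is optimal for $G_c(\beta_c,u)$. That restriction is therefore at most $\hat P_c(\beta_c,u)\le\hat P_c(\hat\beta_c,u)$. This proves (B). $\square$

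Passing from $g_k$ to $G_k$ is harder. By (C), the loss from raising the floor decreases with $u$, but (3) multiplies this loss by the increasing factor $(u-z)^\alpha$. The next lemma shows that the loss decreases quickly enough to offset that factor where it matters.

**Lemma 6** *Suppose that $g_k$ is regular and $\ell\le\ell'\le w$. Then $\delta(u)=g_k(\ell,w,u)-g_k(\ell',w,u)$ is nonnegative and vanishes for $u\ge\ell'$. Moreover, $\delta(u)/(\ell'-u)$ is nonincreasing on $[0,\ell')$.*

*Proof.* Nonnegativity holds because $\mathcal F_k(\ell',w)\subseteq\mathcal F_k(\ell,w)$, and (F2) gives the second claim. Fix $u<\ell'$ at which both values are differentiable, and let $x=\hat p_k(\ell,w,u)$ and $y=\hat p_k(\ell',w,u)$.

By (B), we have $x\le y$. Hence $x'=x\vee\ell'$ satisfies $x'\le y$, so $S_k(y)\le S_k(x')$. Since $x'\in\mathcal F_k(\ell',w)$, we also have $h_k(y,u)\ge h_k(x',u)$. It follows that

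$$h_k(y,\ell')=h_k(y,u)-(\ell'-u)S_k(y)\ge h_k(x',u)-(\ell'-u)S_k(x')=h_k(x',\ell')\ge h_k(x,\ell'),$$

where the last step is Lemma 2. Because $\delta'(u)=S_k(y)-S_k(x)$, we get

$$\frac{d}{du}\,\frac{\delta(u)}{\ell'-u}=\frac{\delta(u)+(\ell'-u)\delta'(u)}{(\ell'-u)^2}=\frac{h_k(x,\ell')-h_k(y,\ell')}{(\ell'-u)^2}\le0.$$

The ratio is continuous and we excluded only finitely many points, so it is nonincreasing. $\square$

**Lemma 7** *If $g_k$ is regular, then so is $G_k$. Furthermore, for every $\beta=(\ell,w)$ and $z\ge0$, there is $u\in[0,w]$ with $\hat P_k(\beta,z)=\hat p_k(\beta,u)$.*

*Proof.* We drop the index $k$. If $\gamma=1$, then $G=g$, and by (F3) we can take $u=\min\{z,w\}$. If $\gamma=0$, then $G(\beta,z)=w-z$, and the greatest optimal vector is the constant vector $w$, which is $\hat p(\beta,w)$. So assume that $0<\gamma<1$.

*Step 1: the objective in (3) is supermodular on a sublattice.* Fix $z\ge0$ and define

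$$\lambda(\ell)=\max\{z,\gamma z+(1-\gamma)\ell\},\qquad\mathcal L=\{(\ell,w,u):(\ell,w)\in\mathcal B,\ w>z,\ u\ge\lambda(\ell)\}.$$

Let $\phi(\beta,u)=(u-z)^\alpha g(\beta,u)$. By (A) for $g$, this function is supermodular in the window. To apply Lemma 4(b), take windows $(\ell,w)\le(\ell',w')$ and write

$$\phi(\ell',w',u)-\phi(\ell,w,u)=(u-z)^\alpha\big[g(\ell,w',u)-g(\ell,w,u)\big]-(u-z)^\alpha\delta(u),$$

where $\delta(u)=g(\ell,w',u)-g(\ell',w',u)$. The bracket is nonnegative, and it is nondecreasing by (C). Thus the first term is nondecreasing for $u\ge z$.

It remains to show that $(u-z)^\alpha\delta(u)$ is nonincreasing for $u\ge\lambda(\ell')$. This function is nonnegative and vanishes for $u\ge\ell'$, so only the range $\lambda(\ell')\le u<\ell'$ matters. On this range,

$$(u-z)^\alpha\delta(u)=\big[(u-z)^\alpha(\ell'-u)\big]\cdot\frac{\delta(u)}{\ell'-u}.$$

The first factor decreases to the right of its peak at $\gamma z+(1-\gamma)\ell'\le\lambda(\ell')$. The second is nonincreasing by Lemma 6. Both are nonnegative, so their product is nonincreasing. Hence $\phi$ is supermodular on $\mathcal L$.

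By Lemma 3, the restriction $u\ge\lambda(\ell)$ removes no maximizer from (3). Lemma 4(a) now shows that, on the windows with $w>z$, the function $X(\beta)=G(\beta,z)^{1/\gamma}$ is supermodular and $\bar u(\beta,z)=\max U(\beta,z)$ is nondecreasing in $\beta$.

*Step 2: property (A).* Two incomparable windows have the form $(\ell,w')$ and $(\ell',w)$ with $\ell<\ell'\le w<w'$. We need

$$G(\ell,w,z)-G(\ell',w,z)\ge G(\ell,w',z)-G(\ell',w',z).\tag{5}$$

If $w\le z$, then both sides vanish by (F2). Otherwise, put $D=X(\ell,w')-X(\ell',w')\ge0$. Step 1 gives $X(\ell,w)\ge X(\ell',w)+D$, and we also have $0<X(\ell',w)\le X(\ell',w')$. Since $t^\gamma$ is increasing and concave,

$$X(\ell,w)^\gamma-X(\ell',w)^\gamma\ge(X(\ell',w)+D)^\gamma-X(\ell',w)^\gamma\ge(X(\ell',w')+D)^\gamma-X(\ell',w')^\gamma,$$

which is (5).

*Step 3: property (B).* If $z\ge w$, then by (F3) the greatest optimal vector is the constant vector $w$, which is $\hat p(\beta,w)$. If $z<w$, then Lemma 3 and (B) for $g$ show that the greatest optimal vector exists and equals

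$$\hat P(\beta,z)=\hat p(\beta,\bar u(\beta,z)).\tag{6}$$

This proves the last claim of the lemma.

Next, $\bar u(\beta,z)$ is nondecreasing over $z<w$. Otherwise, there are $z<z'$ such that $u=\bar u(\beta,z)$ exceeds $u'=\bar u(\beta,z')$. Then $z<z'<u'<u$, and $g(\beta,u)$ and $g(\beta,u')$ are positive. The optimality of $u'$ at $z'$ and of $u$ at $z$ give

$$\Big(\frac{u-z'}{u'-z'}\Big)^\alpha\le\frac{g(\beta,u')}{g(\beta,u)}\le\Big(\frac{u-z}{u'-z}\Big)^\alpha.$$

This is impossible, because $(u-t)/(u'-t)$ is strictly increasing over $t<u'$.

Finally, take $(\ell,w,z)\le(\ell',w',z')$. We check that $\hat P(\ell,w,z)\le\hat P(\ell',w',z')$ in three cases.

- If $z'\ge w'$, then the right side is the constant vector $w'$, and the inequality holds.
- If $z\ge w$, then $w\le\min\{z',w'\}$. By (F1), every component of the right side is at least $w$, and the inequality holds.
- If $z<w$ and $z'<w'$, then $\bar u(\ell,w,z)\le\bar u(\ell',w',z)\le\bar u(\ell',w',z')$. The inequality follows from (6) and (B) for $g$. $\square$

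We can now state the structural result. For an internal node $k$ and a window $\beta=(\ell,w)$, define the candidate collection

$$\mathcal P_k(\beta)=\{\hat p_k(\beta,u):0\le u\le w\}.$$

**Theorem 8** *All of the functions $G_k$ and $g_k$ are regular. Each collection $\mathcal P_k(\beta)$ is totally ordered componentwise, has at most $n_k(q-1)+1$ elements, and contains $\hat P_k(\beta,z)$ for every $z\ge0$. In particular, $\mathcal P_r(\beta_0)$ contains an optimal solution to (2) for every $v_0>0$, and its elements have at most $n_k(q-1)+1$ distinct restrictions to any $N_k$.*

*Proof.* For a product $j$, the function $(p_j-u)v_j(p_j)$ is supermodular on the sublattice $\{(p_j,\ell,w,u):\ell\le p_j\le w,\ u\ge0\}$, because $v_j$ is nonincreasing. So $G_j$ is regular by Lemma 4(a). Lemmas 5 and 7 extend regularity to all nodes, and Lemma 7 gives $\hat P_k(\beta,z)\in\mathcal P_k(\beta)$.

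By (B), each collection is totally ordered. Along an increasing sequence of distinct vectors in $\Theta^{N_k}$, each step raises some price, and each price can rise at most $q-1$ times. This gives both counts. The claim about (2) follows from Lemma 1, since $\mathcal P_r(\beta_0)$ does not depend on $v_0$. $\square$

### 1.5 Constructing Candidate Price Vectors

Property (A) lets us solve problem (4) by a standard cut construction.

**Lemma 9** *Given the values $G_c(\beta_c,u)$ for all children and windows, the greatest optimal solution to (4) can be found by one minimum cut computation. The network has $O(|C(k)|q)$ nodes and $O(|C(k)|q^2+|E_k|q)$ arcs.*

*Proof.* For $s=2,\ldots,q$, introduce the binary variables $x_{cs}=\mathbf 1(\ell_c\ge\theta^s)$ and $y_{cs}=\mathbf 1(w_c\ge\theta^s)$. Feasibility in (4) is expressed by

$$x_{c,s+1}\le x_{cs},\qquad y_{c,s+1}\le y_{cs},\qquad x_{cs}\le y_{cs},\qquad y_{cs}\le x_{c's}\ \text{ for }(c,c')\in E_k,$$

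together with $x_{cs}=1$ when $\theta^s\le\ell$ and $y_{cs}=0$ when $\theta^s>w$.

Fix a child $c$ and write $\Gamma_{st}=G_c(\theta^s,\theta^t,u)$. By telescoping,

$$G_c(\beta_c,u)=\Gamma_{11}+\sum_{t=2}^q(\Gamma_{1t}-\Gamma_{1,t-1})\,y_{ct}+\sum_{s=2}^q(\Gamma_{ss}-\Gamma_{s-1,s})\,x_{cs}+\sum_{2\le s<t\le q}\Delta_{st}\,x_{cs}y_{ct},$$

where $\Delta_{st}=\Gamma_{st}+\Gamma_{s-1,t-1}-\Gamma_{s-1,t}-\Gamma_{s,t-1}$. Theorem 8 gives $\Delta_{st}\ge0$. Since $-xy=-x+x(1-y)$, the negative of the objective in (4) is an affine function plus terms of the form $\Delta_{st}x_{cs}(1-y_{ct})$.

Create one node per variable, and let the source side of a cut represent the value one. Each term $\Delta_{st}x_{cs}(1-y_{ct})$ becomes an arc from $x_{cs}$ to $y_{ct}$ with capacity $\Delta_{st}$. Each linear term becomes an arc to the sink if its coefficient is positive, and an arc from the source otherwise. Each inequality $\xi\le\xi'$ becomes an infinite arc from $\xi$ to $\xi'$, and fixed variables receive infinite terminal arcs.

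Finite cuts now correspond to feasible solutions, and the capacity of a cut is a constant minus the objective. The greatest optimal solution corresponds to the minimum cut with the largest source side. That side consists of the nodes that cannot reach the sink in the residual network of a maximum flow. $\square$

**Theorem 10** *Under the assumptions of Section 1.1, problem (2) can be solved exactly, for any tree and any sets $E_k$, with $O(dnq^3)$ minimum cut computations of the size given in Lemma 9. The total number of operations is bounded by a polynomial in $n$, $q$ and $d$ alone.*

*Proof.* We compute the collections $\mathcal P_k(\beta)$ from the bottom of the tree upward, storing $V_k$ and $R_k$ with each vector. For a product, the collection consists of the prices in the window.

Suppose that the children of $k$ have been processed. For any $u$, Theorem 8 lets us read off all values $G_c(\beta_c,u)$ and vectors $\hat P_c(\beta_c,u)$ by scanning their collections. Lemma 9 and the proof of Lemma 5 then give $\hat p_k(\beta,u)$ with one minimum cut. Call this an evaluation at $u$.

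Associate with each vector $p$ the line $h_k(p,\cdot)$. Two elements of $\mathcal P_k(\beta)$ with the same line are equal, since each is optimal wherever the other is. Also, $\hat p_k(\beta,u)$ has the smallest $S_k$ among the optimal vectors at $u$. Its line is therefore the one that $g_k(\beta,\cdot)$ follows just to the right of $u$.

We now use the method of Eisner and Severance (1976). Evaluate at $0$ and $w$, and process the interval $[0,w]$. To process an interval $[u_1,u_2]$ with evaluated endpoints, proceed as follows.

1. If the two endpoint vectors are equal, stop. By (B), the interval contains no other candidate.
2. Otherwise, their lines cross at some $u_3\in[u_1,u_2]$. Evaluate at $u_3$.
3. If $g_k(\beta,u_3)$ lies on the two lines, stop. By convexity, $g_k(\beta,\cdot)$ is their maximum on $[u_1,u_2]$, so the previous paragraph shows that the interval contains no other candidate.
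4. Otherwise, $\hat p_k(\beta,u_3)$ is a new candidate strictly between the two endpoint vectors. Process $[u_1,u_3]$ and $[u_3,u_2]$.

This procedure finds $\mathcal P_k(\beta)$ with $O(|\mathcal P_k(\beta)|)=O(n_kq)$ evaluations. Summing over the $O(q^2)$ windows and all internal nodes gives $O(dnq^3)$ evaluations. Each takes polynomially many operations if we use a strongly polynomial maximum flow algorithm, such as that of Goldberg and Tarjan (1988). By Theorem 8, the element of $\mathcal P_r(\beta_0)$ with the largest expected revenue solves (2). $\square$

## 2 Price Ladders Between Nests in Two Stages

We turn to the problem in Section 2 of Davis et al. (2017). Here, Theorem 8 allows us to avoid listing most of the candidates.

### 2.1 Problem Formulation

The children of the root are the nests $1,\ldots,m$, and their children are products. We have $E_r=\{(i,i+1):i<m\}$ and no constraints inside the nests. A price vector is feasible exactly when there are thresholds $\theta^1=t_0\le t_1\le\cdots\le t_m$ in $\Theta$ such that the prices of nest $i$ lie in $[t_{i-1},t_i]$. Thus, for fixed $z\ge0$, we have $g_r(\beta_0,z)=\Psi_1(\theta^1)$, where $\Psi_{m+1}=0$ and

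$$\Psi_i(\ell)=\max_{w\in\Theta:\,w\ge\ell}\big\{G_i(\ell,w,z)+\Psi_{i+1}(w)\big\}.\tag{7}$$

The algorithms below keep every quantity that depends on $z$ as an affine function of $z$, and they branch on $z$ only by testing the sign of such a function. A *round* is a batch of these tests that can all be specified before any of them is answered. Counting rounds will be useful when we search for $z^*$. Let $\Lambda=\log(2nq)$.

### 2.2 Solving the Dynamic Program

We first show that a whole increasing sequence of windows costs little more than one window.

**Lemma 11** *Given $z\ge0$ and windows $\beta^1\le\cdots\le\beta^K$ with $K\le2q$, we can compute all $\hat P_i(\beta^s,z)$ and $G_i(\beta^s,z)$ in $O(n_iq\Lambda^2)$ operations and $O(\Lambda^2)$ rounds.*

*Proof.* Consider one window $\beta$, and suppose that we know bounds $\underline p\le\hat P_i(\beta,z)\le\overline p$. Call a price *available* for product $j$ if it lies in the window and in $[\underline p_j,\overline p_j]$. Let $\sigma$ be the number of available product-price pairs.

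By Theorem 8, we have $\hat P_i(\beta,z)=\hat p_i(\beta,u)$ for some $u\ge0$. Since $h_i(p,u)=\sum_{j\in N_i}(p_j-u)v_j(p_j)$, component $j$ of this vector is the greatest maximizer of $(\theta-u)v_j(\theta)$ over the available prices $\theta$. As $u$ varies, this maximizer is a nondecreasing, right-continuous step function, obtained from the upper envelope of a set of lines.

Compute the envelopes and sort all of their steps, in $O(\sigma\Lambda)$ operations that do not involve $z$. Taking the steps one at a time produces an increasing sequence of at most $\sigma$ feasible vectors that contains $\hat P_i(\beta,z)$. Each step changes one price, so $H_i(\cdot,z)$ can be updated in $O(1)$ operations. The last vector with the largest value is $\hat P_i(\beta,z)$, and a tournament finds it in $O(\Lambda)$ rounds.

For the whole sequence of windows, solve the middle one first. By (B), its solution is an upper bound for the earlier windows and a lower bound for the later ones. Recurse on both halves. Within one level of the recursion, the price ranges of a product in different subproblems overlap only at endpoints. The values of $\sigma$ on one level therefore sum to $O(n_i(q+K))$. There are $O(\Lambda)$ levels, and the subproblems on one level can share their rounds. $\square$

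**Lemma 12** *For fixed $z\ge0$, we can compute $g_r(\beta_0,z)$ and a vector attaining it in either of the following ways:*

*(a) with $O(nq\Lambda^3)$ operations and $O(m\Lambda^3)$ rounds;*

*(b) with $O(nq^2\Lambda^2)$ operations and $O(\Lambda^3)$ rounds.*

*Proof.* (a) By Theorem 8 and Lemma 4(a), the greatest maximizer $w$ in (7) is nondecreasing in $\ell$. Find it for the middle value of $\ell$. Then recurse on the smaller and larger values of $\ell$, using this maximizer as an upper and a lower bound, respectively.

On one level of this recursion, the ranges of $w$ for successive values of $\ell$ are ordered and overlap only at endpoints. The windows examined on that level thus form an increasing sequence of length at most $2q$. One application of Lemma 11 evaluates them all, and tournaments select the maximizers. There are $O(\Lambda)$ levels per nest. We process the nests in the order $m,\ldots,1$ and trace back the maximizers.

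(b) For each nest and each floor $\ell$, the windows with that floor form an increasing sequence. Applying Lemma 11 to all of these sequences simultaneously gives every $G_i(\beta,z)$ in $O(nq^2\Lambda^2)$ operations and $O(\Lambda^2)$ rounds.

For a block $I$ of consecutive nests, let $M_I(\ell,w)$ be the largest value of $\sum_{i\in I}H_i(p,z)$ subject to the ladder and to all prices lying in $[\ell,w]$. If block $J$ immediately follows $I$, then

$$M_{I\cup J}(\ell,w)=\max_{t\in\Theta:\,\ell\le t\le w}\{M_I(\ell,t)+M_J(t,w)\}.$$

By induction and Lemma 4(a), each $M_I$ is supermodular, and the greatest maximizer $t$ is nondecreasing in $\ell$. For each fixed $w$, the recursion in part (a) thus computes $M_{I\cup J}(\cdot,w)$ from the stored tables in $O(q\Lambda)$ operations and $O(\Lambda^2)$ rounds. We treat all $w$ simultaneously and merge the blocks along a balanced binary tree. This takes $O(mq^2\Lambda)$ operations and $O(\Lambda^3)$ rounds, after which we trace back the maximizers. $\square$

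### 2.3 Finding the Fixed Point

**Theorem 13** *Consider the two-stage problem with a ladder between $m$ nests and no constraints inside nests. An optimal solution can be found in $\tilde O(nq\min\{m,q\})$ operations. For any $\epsilon\in(0,1)$, a feasible solution with expected revenue at least $(1-\epsilon)z^*$ can be found in $O(nq\Lambda^3\log(2q/\epsilon))$ operations.*

*Proof.* For the exact algorithm, we follow Megiddo (1983) and run an algorithm of Lemma 12 at the unknown value $z=z^*$. The outcome of a test is determined by the position of $z^*$ relative to the root of the tested affine function. In each round, we sort the positive roots and locate $z^*$ among them by binary search. By Lemma 1, each of these $O(\Lambda)$ comparisons with $z^*$ can be made by running algorithm (a) at a known value of $z$.

An algorithm with $W$ operations and $T$ rounds is thus simulated in $O(W\Lambda+Tnq\Lambda^4)$ operations. Its output is optimal for $g_r(\beta_0,z^*)$, so it solves (2). Simulating (a) takes $\tilde O(mnq)$ operations, and simulating (b) takes $\tilde O(nq^2)$.

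For the approximation, compute $z_0=\max_{\theta\in\Theta}\Pi(\theta,\ldots,\theta)$ in $O(nq)$ operations. We claim that $z_0\le z^*\le qz_0$. The first inequality holds because constant vectors are feasible. For the second, fix $p$ and $\theta$. Let $s_i\le S_i(p)$ be the total weight of the products in nest $i$ that have price $\theta$, and let $A=\sum_{i:s_i>0}s_i^{\gamma_i}$. The probability of a purchase at price $\theta$ is

$$\frac{\sum_iS_i(p)^{\gamma_i-1}s_i}{v_0+\sum_iS_i(p)^{\gamma_i}}\le\frac{A}{v_0+A}.$$

The right side is at most the purchase probability when all prices equal $\theta$. Hence each price contributes at most $z_0$ to $\Pi(p)$, which proves the claim.

Bisection on $[z_0,qz_0]$ now finds $z\in[(1-\epsilon)z^*,z^*]$ with $O(\log(2q/\epsilon))$ runs of algorithm (a). By Lemma 1, the vector computed at this $z$ has expected revenue at least $z$. $\square$

## 3 Limits to Further Extensions

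In this section, we show that the candidate counts are tight and that unrestricted orderings are intractable.

### 3.1 Lower Bounds on the Number of Candidate Price Vectors

Part (a) of the next proposition matches Theorem 8. Part (b) shows that the bound $n_iq^3$ of Davis et al. (2017) has the right order for collections built from the data of one nest.

**Proposition 14** *The following statements hold with strictly decreasing preference weights and all $\gamma_k=1$.*

*(a) For any tree and any acyclic sets $E_k$, there are weights such that $n(q-1)+1$ different vectors are each the unique optimal solution to (2) for some $v_0$. These vectors have $n_k(q-1)+1$ different restrictions to each $N_k$.*

*(b) Consider a ladder between three nests in two stages, where the middle nest has $n_2\ge3$ products. There are weights for the middle nest such that, as $v_0$ and the other two nests vary, at least $(n_2-2)(q^3-q)/6$ different vectors occur as its prices in a unique optimal solution.*

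*Proof.* Given numbers $0<z_{j1}<\cdots<z_{j,q-1}<\theta^1$, define

$$v_j(\theta^1)=1,\qquad v_j(\theta^{t+1})=v_j(\theta^t)\,\frac{\theta^t-z_{jt}}{\theta^{t+1}-z_{jt}}.$$

These weights are positive and strictly decreasing, and

$$(\theta^{t+1}-z)v_j(\theta^{t+1})-(\theta^t-z)v_j(\theta^t)=(z-z_{jt})\big(v_j(\theta^t)-v_j(\theta^{t+1})\big).$$

So, if $z$ differs from all $z_{jt}$, then $(\theta-z)v_j(\theta)$ is strictly unimodal in $\theta$. Its peak moves from $\theta^t$ to $\theta^{t+1}$ as $z$ passes $z_{jt}$.

With all $\gamma_k=1$, we have $h_r(p,z)=\sum_j(p_j-z)v_j(p_j)$. By Lemma 1, any $z\in(0,\theta^1)$ equals $z^*$ when $v_0=g_r(\beta_0,z)/z$, which is positive. It therefore suffices to count the unique maximizers of $h_r(\cdot,z)$.

(a) Number the products so that every constraint has the form $p_j\le p_{j'}$ with $j<j'$. Choose distinct numbers $z_{jt}$, ordered first by increasing $t$ and then by decreasing $j$. The vector of peaks is then nondecreasing in $j$, so it is feasible and is the unique maximizer. As $z$ crosses the $n(q-1)$ numbers $z_{jt}$, one price rises by one step at each crossing. This gives both counts.

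(b) Number the products of the middle nest $1,\ldots,n_2$. Choose distinct numbers $z_{jt}$ so that those of product $n_2$ are the smallest and those of product $1$ are the largest. Let $z$ range between these two groups. Then product $1$ peaks at $\theta^1$ and product $n_2$ peaks at $\theta^q$.

In the window $(\theta^s,\theta^t)$, the unique maximizer projects each peak onto $[\theta^s,\theta^t]$. It takes $(n_2-2)(t-s)+1$ values as $z$ varies. Different windows give different vectors, because $p_1=\theta^s$ and $p_{n_2}=\theta^t$. Since $\sum_{s\le t}(t-s)=(q^3-q)/6$, there are at least as many vectors as claimed.

To enforce the window $(\theta^s,\theta^t)$ at a given $z$, let the products of the first nest peak at $\theta^s$ and those of the third nest peak at $\theta^t$. Multiplying their weights by a large enough constant forces every maximizer to charge these prices. $\square$

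### 3.2 Price Ladders Across Nests

Suppose now that constraints $p_j\le p_{j'}$ may join arbitrary products. The proof of the next theorem is in the appendix.

**Theorem 15** *Consider two-stage instances with strictly decreasing preference weights, at most two products per nest and $\gamma_i\in\{1/2,1\}$. Maximizing the expected revenue is strongly NP-hard in each of the following cases:*

*(a) the constraints form one price ladder through all products, which may interleave the nests;*

*(b) $q=2$ and the constraints form disjoint price ladders, which may cut across the nests.*

*In neither case is there a fully polynomial time approximation scheme unless P $=$ NP.*

## 4 Conclusions

Under the assumptions of Section 1.1, pricing with nest-compatible constraints takes polynomially many operations for any number of stages. The reason is that supermodularity in the price window and monotonicity of the optimal prices both survive every stage of the model. These properties also yield faster algorithms for two-stage ladders between nests and tight candidate counts. When a ladder interleaves the nests, the problem becomes strongly NP-hard.

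Some questions remain. Lemma 2 uses the fact that all prices can be lifted to a common level. Our results therefore do not cover product-specific price sets, or the padded ladders that Davis et al. (2017) treat in two stages. We also do not know whether the factor $\min\{m,q\}$ in Theorem 13 can be removed. Finally, our comparisons concern worst-case operation counts, and we have not tested the algorithms numerically.

## Appendix: Proof of Theorem 15

We reduce from the following problem, which is NP-complete (Garey et al. 1976). Given a simple graph with vertices $1,\ldots,\nu$ and $e\ge1$ edges, and an integer $1\le K\le e$, decide whether the graph has a cut with at least $K$ edges.

*Prices.* Each vertex has a low price and a high price. In case (a), let $q=2\nu$, and give vertex $i$ the prices $\theta^{2i-1}$ and $\theta^{2i}$. In case (b), let $q=2$, and give every vertex the prices $\theta^1$ and $\theta^2$. In both cases, set

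$$\eta=\frac1{14eq},\qquad\theta^t=2+t\eta,$$

so that $1<\theta^t-1\le1+q\eta<2$.

*Products and constraints.* Vertex $i$ has a ladder consisting of a first guard product, then one product for each incident edge, and then a last guard product. In case (a), we join these ladders into one, in the order of the vertices. The two products of an edge form a nest with $\gamma=1/2$. Each guard is alone in a nest with $\gamma=1$.

*Weights of edge products.* An edge product at vertex $i$ has weight $s(\theta)/(\theta-1)$, where $s(\theta)=49/2$ if $\theta$ is at most the low price of $i$, and $s(\theta)=1/2$ otherwise. These weights are strictly decreasing. If the two products of an edge have prices $\theta,\theta'$ and numerators $s,s'$, then their nest contributes

$$\frac{s+s'}{\sqrt{s/(\theta-1)+s'/(\theta'-1)}}$$

to $h_r(p,1)$. This number lies between $\sqrt{s+s'}$ and $\sqrt{s+s'}\sqrt{1+q\eta}$. It therefore exceeds $\sqrt{s+s'}\in\{1,5,7\}$ by at most $7q\eta/2=1/(4e)$.

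*Weights of guards.* A guard at vertex $i$ has weight $(Q+\varphi(\theta))/(\theta-1)$, where $Q=51e/\eta$ and $\varphi$ is given below.

| | Low price of $i$ | High price of $i$ | Other prices |
|---|---|---|---|
| First guard | $7e$ | $14e+3\deg(i)$ | $0$ |
| Last guard | $14e$ | $7e$ | $0$ |

From one price to the next, the numerator grows by a factor of at most $1+17e/Q=1+\eta/3$, while the denominator grows by a factor greater than $1+\eta/2$. So these weights are strictly decreasing. A guard contributes $Q+\varphi(\theta)$ to $h_r(p,1)$.

*Value of a feasible vector.* Call vertex $i$ *consistent* if its two guards both have its low price or both have its high price. The ladder then forces all products of $i$ to have that price. The two values of $\varphi$ at $i$ sum to $21e$ if $i$ is consistently low, and to $21e+3\deg(i)$ if it is consistently high. In every other feasible case they sum to at most $14e+3\deg(i)$, since the first guard cannot be high while the last is low. Put

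$$K_0=\nu(2Q+21e)+7e.$$

Suppose that all vertices are consistent. Distribute the term $3\deg(i)$ of each high vertex by giving $3$ to each incident edge. An edge with zero, one or two high endpoints has $\sqrt{s+s'}$ equal to $7$, $5$ or $1$, so its total is $7$, $8$ or $7$. If the cut between low and high vertices has $c$ edges, it follows that

$$K_0+c\le h_r(p,1)\le K_0+c+\tfrac14.$$

Every cut arises from a feasible vector in this way. On the other hand, suppose that some vertex is inconsistent. Using $\sum_i3\deg(i)=6e$, we get

$$h_r(p,1)\le\nu(2Q+21e)-7e+6e+7e+\tfrac14<K_0.$$

*Completing the reduction.* Set $v_0=K_0+K-\frac12$. The identity

$$\Pi(p)-1=\frac{h_r(p,1)-v_0}{v_0+S_r(p)}$$

shows that a feasible vector has $\Pi(p)>1$ if and only if all vertices are consistent and the associated cut has at least $K$ edges. All data are ratios of integers bounded by a polynomial in the size of the graph, which proves strong NP-hardness.

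If such a cut exists, then the associated vector satisfies $\Pi(p)\ge1+1/(2(v_0+S_r(p)))$, and $v_0+S_r(p)$ is polynomially bounded. A fully polynomial time approximation scheme, run with a suitable inverse polynomial accuracy, would then return a feasible vector with revenue above one. That vector defines a cut with at least $K$ edges, so such a scheme would imply P $=$ NP. $\square$
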